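# On the Value of Intermediate Levels in Quickest Intervention of Rare Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quickest intervention problem of Zhang, Wei, Wang and Ying, an agent climbs an irreversible ladder of interventions against a hidden mutation. Each step also weakens the evidence that the mutation has occurred. We ask how much the intermediate levels save over the best policy that first detects the mutation and then intervenes fully. We work in a local regime, with log-likelihood ratios of small size $\delta$ and non-degenerate costs. Let $\kappa$ be the probability per slot that the process mutates or ends. For $\kappa\ll\delta^2$, the normalized saving is a relative entropy, up to an explicit error. It is read off the convex hull of intervention cost against damage per unit of information, and closed-form thresholds attain it. If all intermediate levels lie above the chord between the extreme levels by a margin, then detect-then-intervene is *exactly* optimal for small $\kappa/\delta^2$. For the local versions of the original paper's test instance this holds, while the opposite holds for $\delta^2\ll\kappa\ll1$. With one intermediate level and a mutation rate $o(\delta^2)$, we show that such a reversal happens at a single critical horizon, which we determine.

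## I. Introduction

A partial intervention against a suspected mutation reduces the damage. It also makes the mutated process look more like the benign one, so the suspicion takes longer to confirm. This paper asks *when a partial intervention is worth taking, and how much it saves.*

We use the model of Zhang, Wei, Wang and Ying [1], which extends Bayesian quickest change detection (QCD) [2], [3]. They approximate the Bellman equation when consecutive levels are close, derive myopic thresholds, and find in simulations that a graded response beats QCD followed by full intervention. Their approximation replaces the next belief by its mean, so it does not account for the information that an intervention destroys. That information becomes decisive when mutations are rare and the horizon is long.

Other work also lets actions affect observations. In controlled sensing, Nitinawarat and Veeravalli [4] showed that information per unit cost governs first-order optimal tests. Change detection with controlled experiments is studied in [5]–[7]. The controls in these papers are reversible. The closest irreversible models are the Brownian ones of Ekström and Milazzo [8] and Ekström et al. [9]. There, raising the control *improves* the signal, and [9] gives conditions under which gradual action is optimal. Here raising the control destroys the signal. To our knowledge, neither the gap between graded and all-or-nothing intervention nor the conditions under which it vanishes have been determined for the model of [1].

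Our contributions are as follows. All hold in the local regime of Assumption 1, and all compare against every admissible policy, with or without a threshold structure.

**(1) A Relative Entropy Formula.** For $\kappa\ll\delta^2$ we compute the value of the intermediate levels, with an explicit error (Theorem 1).

**(2) A Low-Complexity Policy.** Closed-form thresholds attain this value up to the same error. In the same regime, the myopic thresholds of [1] do worse than detect-then-intervene (Corollary 1).

**(3) Exact Optimality of Detect-then-Intervene.** Under a chord condition, pausing at intermediate levels saves nothing once $\kappa/\delta^2$ is small. Under a second condition, which can hold simultaneously, it saves a positive amount for $\delta^2\ll\kappa\ll1$ (Theorem 2).

**(4) A Sharp Transition.** With one intermediate level and mutation rate $o(\delta^2)$, we locate the transition between these two cases (Theorem 3 and Corollary 2).

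We borrow three classical tools: the splitting of a monotone control into stopping problems [10], the Bayes risk $s\log(e/s)$ of a one-sided Brownian test (see [11]), and the power martingales of real options theory [12].

## II. A Motivating Example

A provider suspects that a user has begun to send too many packets. Throttling can remove half of the excess traffic, which halves the harm per slot. For a small deviation, however, it divides the Kullback–Leibler information per slot by about four. The provider then suffers twice as much harm from excess traffic for each unit of evidence it collects. This suggests that a level should be judged by its damage per unit of information.

## III. Model

### A. Notation

Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. "Constants", including those in $O(\cdot)$ and $\asymp$, depend only on the parameters $A$, $K$ and $\eta$ introduced below.

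### B. Diffusion and Intervention Model

The horizon $T$ and the change-point $\tau$ are independent, with $\Pr(T>t)=\rho^t$ and $\Pr(\tau>t)=(1-\lambda)^t$, where $\rho,\lambda\in(0,1)$.

At each slot $t\ge0$ the agent uses its history $\mathcal F_t$ to choose a level
$$a_t\in\{a_{t-1},\ \min(a_{t-1}+1,A)\},\qquad a_{-1}=0. \tag{1}$$
The next observation $z_{t+1}$ lies in a finite ordered set. Its law is $\alpha$ if $t+1<\tau$, and $\beta_{a_t}$ otherwise. As in [1], $\beta_A=\alpha$ and the $\beta_a$ decrease in likelihood ratio order. We take all these laws to have full support.

Level $a$ costs $c_a$ per slot, and observation $z$ costs $c_p^z$. We have $c_0=0$ and choose units so that $c_A=1$. A policy $\mu$ costs
$$C^\mu=\mathbb E_\mu\Big[c_{a_0}+\sum_{t=1}^{T-1}\big(c_p^{z_t}+c_{a_t}\big)\Big].$$

Define
$$q=\rho(1-\lambda),\qquad \kappa=1-q,\qquad h_a=\sum_z(\beta_a(z)-\alpha(z))c_p^z,$$
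$$d_a=c_a+\rho h_a-1,\qquad I_a=D(\beta_a\|\alpha),\qquad k_a=d_a/I_a\ \ (a<A),\qquad k_A=0.$$
The *damage* $d_a$ is the post-change cost per slot of using level $a$ in place of level $A$. Thus $k_a$ is the damage per unit of information.

### C. The Local Regime

We use a quantitative form of the "local intervention" and "stricter is better" assumptions of [1].

**Assumption 1.** There are $\delta\in(0,1)$ and $K\ge1$ such that $d_0\le K$ and, for all $a<A$ and all $z$,
$$\Big|\log\frac{\beta_a(z)}{\alpha(z)}\Big|\le\delta,\qquad I_a\ge\frac{\delta^2}{K},\qquad c_{a+1}-c_a\ge\frac1K,\qquad d_a-d_{a+1}\ge\frac1K .$$

It follows that $I_a\asymp\delta^2$, $D(\alpha\|\beta_a)=O(\delta^2)$ and $k_a\asymp\delta^{-2}$ for $a<A$. We write
$$\varepsilon=\kappa/\delta^2,\qquad \omega=\delta^2+\varepsilon\log(1/\varepsilon).$$

### D. Problem Formulation

A *detect-then-intervene* policy idles until a stopping time and then rises by one level in every slot until it reaches $A$. The best such policy uses a Shiryaev threshold rule, and it is the QCD benchmark of [1]. Let $C^Q$ be its cost, and let $C^*$ be the minimum cost under (1).

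**Problem 1.** Determine $C^Q-C^*$, and decide when it is zero.

## IV. The Value of Intermediate Levels

### A. Odds Formulation

Let $x_t$ be the posterior odds of $\{\tau\le t+1\}$ given $\mathcal F_t$. With $L_a=\beta_a/\alpha$, Bayes' rule gives
$$x_0=\frac{\lambda}{1-\lambda},\qquad x_{t+1}=\frac{x_tL_{a_t}(z_{t+1})+\lambda}{1-\lambda}. \tag{2}$$
From now on, $\mathbb E$ denotes expectation when all observations are i.i.d. with law $\alpha$. The following change of measure is standard.

**Lemma 1.** We have $C^\mu=C_0+(1-\lambda)W^\mu$, where $C_0$ does not depend on $\mu$ and
$$W^\mu=\mathbb E\sum_{t\ge0}q^t\,(c_{a_t}+d_{a_t}x_t).$$
For every stopping time $\sigma$,
$$\Pr(\sigma<T)=(1-\lambda)\,\mathbb E[q^\sigma(1+x_\sigma)]. \tag{3}$$

Terms containing $q^\sigma$ are zero on $\{\sigma=\infty\}$. All proofs are in the appendix.

### B. A Low-Complexity Policy from the Convex Hull

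Let $0=n_0<\dots<n_J=A$ be the levels at the vertices of the lower convex hull of the points $(c_a,k_a)$. For $1\le j\le J$, set
$$v_j=c_{n_j}-c_{n_{j-1}},\qquad w_j=\frac{k_{n_{j-1}}-k_{n_j}}{k_0},\qquad b_j=\frac{v_j}{\kappa k_0w_j}. \tag{4}$$
Both $\boldsymbol v$ and $\boldsymbol w$ are positive probability vectors, and convexity gives $b_1<\dots<b_J$.

> **Algorithm 1 (hull policy $\mu_H$).** In each slot $t$:
> 1. Update $x_t$ by (2).
> 2. Let $j$ be the number of thresholds $b_1,\dots,b_J$ that are at most $\max_{s\le t}x_s$.
> 3. Use level $a_t=\min(a_{t-1}+1,\,n_j)$.

Let $b=1/(\kappa k_0)$, which lies in $[b_1,b_J]$. Let $p$ be the probability that, without intervention, the odds reach $b$ before time $T$.

**Theorem 1.** Under Assumption 1, there is a constant $\varepsilon_0>0$ such that, whenever $\delta\le\varepsilon_0$ and $\kappa\le\varepsilon_0\delta^2$,
$$C^Q-C^*=p\,k_0\,\big[\,D(\boldsymbol w\|\boldsymbol v)+O(\omega)\,\big],\qquad C^{\mu_H}-C^*=O(p\,k_0\,\omega).$$

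Per alarm, the intermediate levels therefore save the damage of collecting $D(\boldsymbol w\|\boldsymbol v)$ nats of evidence while idle. When this divergence is bounded away from zero, the saving is the cost of order $\delta^{-2}$ slots. The $\delta^2$ part of the error is the cost of $O(1)$ slots.

**Corollary 1.** In the setting of Theorem 1, with $\varepsilon_0$ small enough:

(a) For every $n\ge1$, some policy $\mu$ that pauses at no more than $n-1$ intermediate levels satisfies
$$C^\mu-C^*\le p\,k_0\Big[\frac{\log^2(b_J/b_1)}{8n^2}+O(\omega)\Big].$$

(b) Suppose a policy $\mu$ obeys (1) and leaves level $0$ when the odds first reach some $\bar x\le K$. Then $C^\mu-C^Q$ is at least a positive constant times $p\,k_0/\varepsilon$.

Part (b) covers the low-complexity policy of [1] run under (1). Its first threshold, in odds, is $\min_a (c_a-c_{a-1})/(d_{a-1}-d_a)\le K$.

## V. Exact Optimality of Detect-then-Intervene

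### A. Two Chord Conditions

The divergence in Theorem 1 vanishes exactly when no point $(c_a,k_a)$ lies below the chord from $(0,k_0)$ to $(1,0)$. With a margin, the error term vanishes as well. For large $\kappa/\delta^2$, the relevant points are $(c_a,d_a)$.

**Theorem 2.** Let Assumption 1 hold and fix $\eta\in(0,1)$. There is a constant $\varepsilon_1>0$ such that the following hold for $\delta\le\varepsilon_1$.

(a) If $k_a\ge(1+\eta)(1-c_a)k_0$ for all $0<a<A$, then $C^Q=C^*$ whenever $\kappa\le\varepsilon_1\delta^2$.

(b) If $d_a\le(1-\eta)(1-c_a)d_0$ for some $0<a<A$, then $C^Q>C^*$ whenever $\delta^2/\varepsilon_1\le\kappa\le\varepsilon_1$.

### B. The Critical Horizon

When both conditions hold, the optimal policy changes form in the window $\kappa\asymp\delta^2$. We now study this window for $\lambda\ll\delta^2$.

For $r>0$ and $a<A$, define $\theta_a\in(0,1)$ by $\theta_a/(1-\theta_a)^2=r/I_a$. For $0<a<A$, let
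$$R_a(s,r)=\frac{1-\big(c_a+(1-c_a)s\big)^{\theta_0}}{1-s^{\theta_a}},\qquad \Psi_a(r)=\max_{0\le s\le1}R_a(s,r),$$
where $R_a(1,r)=(1-c_a)\theta_0/\theta_a$ by continuity.

**Lemma 2.** Under Assumption 1, $\Psi_a$ is continuous and strictly increasing, with $\Psi_a(0+)=(1-c_a)I_a/I_0$ and $\Psi_a(\infty)=1-c_a$.

Comparing $d_a/d_0$ with these two limits gives the two chord conditions. The next theorem interpolates between them.

**Theorem 3.** Let Assumption 1 hold, let $1/K\le\kappa/\delta^2\le K$, and fix $\eta\in(0,1)$. There is a constant $\varepsilon_2>0$ such that the following hold for $\delta\le\varepsilon_2$ and $\lambda\le\varepsilon_2\delta^2$.

(a) If $A=2$ and $d_1/d_0\ge(1+\eta)\Psi_1(\kappa)$, then $C^Q=C^*$.

(b) For any $A$, if $d_a/d_0\le(1-\eta)\Psi_a(\kappa)$ for some $0<a<A$, then $C^Q>C^*$.

**Corollary 2.** Consider a sequence of instances with $A=2$ that satisfy Assumption 1 and both chord conditions of Theorem 2, with $K$ and $\eta$ fixed. Suppose $\delta\to0$, $\rho\to1$ and $\lambda/\delta^2\to0$. Let $r^*$ be the unique root of $\Psi_1(r^*)=d_1/d_0$. Then for every $\eta'\in(0,1)$, eventually along the sequence,
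$$1-\rho\le(1-\eta')r^*\ \Rightarrow\ C^Q=C^*,\qquad 1-\rho\ge(1+\eta')r^*\ \Rightarrow\ C^Q>C^*.$$

In this setting the partial intervention pays when the expected horizon is shorter than about $1/r^*$, and does not pay when it is longer.

## VI. Numerical Examples

In each example $\beta_a=\alpha+m_a(\beta_0-\alpha)$ for fixed weights $m_a$, so $I_a/I_0=m_a^2(1+O(\delta))$.

**The instance of [1].** Its distributions are $\beta_a=0.2+(3-a)\delta'(-2,-1,0,1,2)$, where we read the middle entry, printed as $0.3$, as $0.2$. At $\delta'=0.02$ its intervention costs are $(0,1,3,10)\delta'$. We keep this proportion as $\delta'\to0$, so that stricter levels remain better after the change. In our units, as $\delta'\to0$ and $\rho\to1$:

| $a$ | $1-c_a$ | $d_a/d_0$ | $I_a/I_0$ | $k_a/k_0$ |
|---|---|---|---|---|
| 1 | 0.9 | 0.55 | 4/9 | 1.24 |
| 2 | 0.7 | 0.15 | 1/9 | 1.35 |

Both chord conditions hold. The QCD benchmark is therefore exactly optimal for $\kappa\ll\delta^2$ and suboptimal for $\delta^2\ll\kappa\ll1$. Since $R_2(1,I_0/10)\approx0.161>0.15$, Theorem 3(b) shows that for $\lambda\ll\delta^2$ it is already suboptimal at $\kappa=I_0/10$. The simulations in [1] have $\kappa\ge0.02$, with $I_0\approx0.095$ at $\delta'=0.02$, so they do not probe $\kappa\ll I_0$.

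**Quadratic costs.** Let $c_a=(1-m_a)^2$ and $\rho h_0\ge2$. Then
$$m_a^2d_0\le d_a=m_a^2+(\rho h_0-2)m_a<(1-c_a)d_0\qquad(0<m_a<1).$$
So every fixed ladder of this kind satisfies both chord conditions for small $\delta$.

**A useful partial intervention.** Let $A=2$, $m_1=1/2$, $c_1=0.1$ and $\rho h_0=2$. Then $\boldsymbol v=(0.1,0.9)$ and $\boldsymbol w\approx(0.6,0.4)$, so the middle level is worth about $0.75$ nats.

## VII. Conclusion

In the local regime with rare mutations and long horizons, the value of a graded response is a relative entropy. Under a chord condition it is exactly zero, and this includes ladders on which grading helps at higher mutation rates. For one intermediate level and $\lambda\ll\delta^2$, we found the critical horizon. For longer ladders, or for $\lambda\asymp\delta^2$, we locate the change only within constant factors and do not prove that it happens just once.

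## Appendix

### Proof of Lemma 1

Averaging over $T$ gives $C^\mu=\sum_t\rho^t\,\mathbb E_\mu[c_{a_t}+\rho c_p^{z_{t+1}}]$. Up to a term that does not depend on $\mu$, this equals
$$\sum_t\rho^t\,\mathbb E_\mu\big[c_{a_t}1_{\{\tau>t+1\}}+d_{a_t}1_{\{\tau\le t+1\}}\big].$$
For $\mathcal F_t$-measurable $X\ge0$,
$$\mathbb E_\mu[X1_{\{\tau>t+1\}}]=(1-\lambda)^{t+1}\mathbb E X,\qquad \mathbb E_\mu[X1_{\{\tau\le t+1\}}]=(1-\lambda)^{t+1}\mathbb E[Xx_t].$$
This proves the first claim. Taking $X=\rho^t1_{\{\sigma=t\}}$ and summing over $t$ gives (3). ∎

### Preliminaries on Value Functions

Write $x'=(xL_a+\lambda)/(1-\lambda)$ for the next odds at level $a$, and $\mathbb E_a$ for the corresponding expectation. Then
$$x'\ge xL_a\ge xe^{-\delta},\qquad q\,\mathbb E_a(1+x')=\rho(1+x). \tag{5}$$

Starting from odds $x$, define the following values of $W$:

- $U_a(x)$ is the minimum when the current slot uses level $a$, and $V=\min(U_0,U_1)$.
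- $N_a(x)$ is the cost of using levels $a,a+1,\dots,A,A,\dots$ in successive slots.
- $Q(x)$ is the minimum over detect-then-intervene policies.

Thus $C^Q-C^*=(1-\lambda)(Q-V)(x_0)$. Costs are nonnegative and the action sets are finite, so the Bellman equations hold and their minimizers are optimal [13]:
$$U_a(x)=c_a+d_ax+q\,\mathbb E_a\min(U_a,U_{a+1})(x'),\qquad Q(x)=\min\{N_1(x),\ d_0x+q\,\mathbb E_0Q(x')\}.$$

Let $\Delta_a=N_a-N_{a+1}$, the cost of one pause at level $a$. By (5), under any choice of levels,
$$q^i\mathbb E x_i=\rho^i(1+x)-q^i\in[\rho^ix,\ x+i\lambda].$$
Summing over the slots of the climb gives
$$\rho^Ad_ax-(1-c_a)\le\Delta_a(x)\le d_a(x+A\lambda)-q^A(1-c_a), \tag{6}$$
$$1/\kappa-A\le N_a(x)\le1/\kappa+AK(1+x). \tag{7}$$

The nonnegative functions $f_a=N_a-U_a$ and $f^Q=N_1-Q$ satisfy $f_A=0$ and
$$f_a(x)=q\,\mathbb E_a\max(f_a-\Delta_a,\ f_{a+1})(x'),\qquad f^Q(x)=\big(q\,\mathbb E_0f^Q(x')-\Delta_0(x)\big)^+. \tag{8}$$
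They grow at most linearly, and $\Delta_a\ge-1$. Iterating (8) and using (5) shows that they are all at most $1/\kappa$.

The function $Q$ is an infimum of affine functions. Hence $f^Q$ is convex and bounded, and so it is non-increasing. The best detect-then-intervene policy is therefore a threshold rule.

Finally,
$$U_1\ge Q\ \text{ on }[0,\infty)\quad\Longrightarrow\quad C^Q=C^*. \tag{9}$$
Indeed, a policy that leaves level $0$ at time $\sigma$ then has
$$W\ge\mathbb E\Big[\sum_{t<\sigma}q^td_0x_t+q^\sigma Q(x_\sigma)\Big]\ge Q(x_0).$$

### Proof of Theorem 1

Throughout, $\delta$ and $\varepsilon$ are small. The absolute slopes $1/(\kappa b_j)$ of the hull lie between $\min_{a<A}k_a$ and $k_0/c_1$. Hence $b_j\asymp b\asymp1/\varepsilon$ and $D(\boldsymbol w\|\boldsymbol v)=O(1)$.

Let $g(s)=s\log(e/s)$ on $[0,1]$ and $g(s)=1$ for $s\ge1$. This function is concave and non-decreasing.

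**Lemma 3 (lower bound).** Let $B\asymp1/\varepsilon$ be a step function on $[0,1]$. Consider a non-decreasing policy, with jumps allowed, that uses only levels $i$ satisfying
$$\int_{c_i}^1\frac{dc}{\kappa B(c)}\le k_i .$$
If it starts from odds $x$ at a level at least $a$, then
$$\kappa W\ge c_a+\int_{c_a}^1g\big(x/B(c)\big)\,dc-O(\omega).$$

*Proof.* Let $\kappa Y_a(x)\in[0,1]$ be the right side without the error term. It is non-decreasing in both $a$ and $x$.

The function $g(s)+s\log s$ is convex, and $\mathbb E[L_i\log L_i]=I_i$. Jensen's inequality therefore gives $\mathbb E g(sL_i)\ge g(s)-sI_i$. For a permitted level $i<A$, it follows that $\mathbb E_iY_i(x')\ge Y_i(x)-d_ix$. Hence
$$Y_i(x)-q\,\mathbb E_iY_i(x')\le \kappa Y_i(x)+d_ix\le c_i+d_ix+g(x/\min B).$$
The tangent to $g$ at $\varepsilon$ gives $g(s)\le\varepsilon+s\log(1/\varepsilon)$. Since $d_i\ge1/K$,
$$Y_i(x)-q\,\mathbb E_iY_i(x')\le(1+O(\omega))(c_i+d_ix)+\varepsilon .$$
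This also holds for $i=A$, where $Y_A=1/\kappa$.

Sum along the policy with weights $q^t$, using $Y_{a_{t+1}}\ge Y_{a_t}$. We obtain $Y_a(x)\le(1+O(\omega))W+\varepsilon/\kappa$, and $\kappa Y_a\le1$ finishes the proof. ∎

**Lemma 4 (upper bound).** Take any subset of the hull vertices that contains $0$ and $A$. Define (4) and Algorithm 1 from this subset. Started from odds $x\le b_1$, the resulting policy satisfies
$$\kappa W\le\sum_jv_j\,g(x/b_j)+O(\omega).$$

*Proof.* Let $\sigma_j$ be the first time that $x_t\ge b_j$. We first show that, under any choice of levels,
$$\mathbb E\Big[b_jq^{\sigma_j}+\sum_{t<\sigma_j}q^tI_{a_t}x_t\Big]\le b_j\big[g(x/b_j)+O(\omega)\big]. \tag{10}$$

Let $F(y)=(y+\varepsilon)\log\frac{eb_j}{y+\varepsilon}$. This function is concave, with $F(0)\ge0$ and $F'\le\log(b_j/\varepsilon)=O(\log(1/\varepsilon))$. For $y<b_j$ we have $F(yL_a+\lambda)\ge0$, so
$$qF(y')\le F(yL_a+\lambda)\le F(yL_a)+O(\kappa\log(1/\varepsilon)).$$
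The divergence of $(y\beta_a+\varepsilon\alpha)/(y+\varepsilon)$ from $\beta_a$ is nonnegative, which means that
$$\mathbb E\Big[(yL_a+\varepsilon)\log\frac{yL_a+\varepsilon}{y+\varepsilon}\Big]\ge\mathbb E\big[(yL_a+\varepsilon)\log L_a\big]=yI_a-\varepsilon D(\alpha\|\beta_a).$$
The left side equals $F(y)-\mathbb EF(yL_a)$, and $\varepsilon D(\alpha\|\beta_a)=O(\kappa)$. Thus
$$I_ay\le F(y)-q\,\mathbb E_aF(y')+O(\kappa\log(1/\varepsilon)).$$

Sum this over $t<\sigma_j$ with weights $q^t$. The errors total $O(\log(1/\varepsilon))=O(b_j\omega)$. At the start, $F(x)\le b_jg(x/b_j)+O(b_j\omega)$ by subadditivity of $s\log(e/s)$. At the end, $(x_{\sigma_j}+\varepsilon)/b_j=1+O(\delta+\varepsilon^2)$. Since $s\log(e/s)\ge1-(s-1)^2/2$ for $s\ge1$, we get $F(x_{\sigma_j})\ge b_j(1-O(\omega))$. This proves (10).

Algorithm 1 is below its target level in fewer than $A$ slots. Each such slot comes within $A$ slots after some $\sigma_j$, so its damage is $O(1/\varepsilon)=O(\delta^2/\kappa)$. Apart from this damage, slot $t$ costs at most
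$$\sum_{j:\,\sigma_j\le t}v_j+\sum_{j:\,\sigma_j>t}k_0w_jI_{a_t}x_t .$$
Now sum over $t$, and use (10) and $k_0w_jb_j=v_j/\kappa$. ∎

Apply Lemma 3 with $B=b_j$ on $(c_{n_{j-1}},c_{n_j}]$. The integral in its hypothesis is the height of the hull at $c_i$, so every level is permitted. Together with Lemma 4, this gives
$$\kappa V(x)=\sum_jv_jg(x/b_j)+O(\omega)\qquad(x\le b_1). \tag{11}$$
The same formula holds for the cost of $\mu_H$.

Next apply both lemmas with the levels $\{0,A\}$ and $B=b$. By (7), a climb costs at most $A$ less than a jump to level $A$. Hence
$$\kappa Q(x)=g(x/b)+O(\omega)\qquad(x\le b). \tag{12}$$
For $x\le b_1$, the definitions (4) give
$$g(x/b)-\sum_jv_jg(x/b_j)=\kappa k_0x\sum_jw_j\log\frac b{b_j}=\kappa k_0x\,D(\boldsymbol w\|\boldsymbol v). \tag{13}$$

Lemma 3 also gives $\kappa U_1\ge c_1-O(\omega)$. By (12), there is a constant $s_0\in(0,1/2)$ such that $V\le Q<U_1\le N_1$ on $[0,s_0b_1]$. So the optimal policy, the best detect-then-intervene policy and $\mu_H$ all idle until the first time $\sigma_0$ at which $x_t\ge s_0b_1$.

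At that time $x_{\sigma_0}\le b_1$ and $\kappa k_0x_{\sigma_0}\asymp1$. Put $M=(1-\lambda)\mathbb E[q^{\sigma_0}x_{\sigma_0}]$. By (11)–(13),
$$C^Q-C^*=Mk_0\big[D(\boldsymbol w\|\boldsymbol v)+O(\omega)\big],\qquad C^{\mu_H}-C^*=O(Mk_0\omega).$$

It remains to show that $p=M(1+O(\varepsilon))$. By (3), $\Pr(\sigma_0<T)=M(1+O(\varepsilon))$. Let $\sigma$ be the first time the odds reach $b$ without intervention. By the change of measure in Lemma 1 and by (10),
$$\begin{aligned}\Pr(\sigma_0<T)-p&=(1-\rho)(1-\lambda)\,\mathbb E\sum_{\sigma_0\le t<\sigma}q^t(1+x_t)\\&\le\kappa\,\mathbb E[q^{\sigma_0}]\Big(\frac1\kappa+O\Big(\frac b{I_0}\Big)\Big)=O(\varepsilon M),\end{aligned}$$
because $\kappa b/I_0=1/d_0$. ∎

### Proof of Corollary 1

(a) Cut $[\log b_1,\log b_J]$ into $n$ intervals of equal length $\ell$. Merge the hull edges whose $\log b_j$ lie in the same interval.

Consider a group with total weight $w=\sum w_j$, and let $X=\log(v_j/w_j)$ with probability $w_j/w$. Merging the group lowers the divergence by $w(\log\mathbb Ee^X-\mathbb EX)$. The variable $X$ ranges over an interval of length at most $\ell$, so Hoeffding's lemma bounds this loss by $w\ell^2/8$. Apply Lemma 4 and (13) to the remaining vertices, and conclude at time $\sigma_0$ as above.

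(b) Let $\bar\sigma\le\sigma_0$ be the time at which $\mu$ leaves level $0$. Then $x_{\bar\sigma}=O(1)$, so (12) gives $\kappa Q(x_{\bar\sigma})=O(\omega)$. Also $\kappa U_1\ge c_1-O(\omega)$. Hence
$$C^\mu-C^Q\ge(1-\lambda)\,\mathbb E[q^{\bar\sigma}]\,\frac{c_1}{2\kappa}.$$
By (3), $\mathbb E q^{\bar\sigma}\asymp\Pr(\bar\sigma<T)\ge p$. Finally, $1/\kappa\asymp k_0/\varepsilon$. ∎

### Proof of Theorem 2

The next two lemmas show that a gain from waiting that is small at some odds must be exactly zero at slightly larger odds.

**Lemma 5.** Let $\zeta,y>0$ and $\xi\in(0,1)$, and suppose $e^\delta\le1+\xi/2$. Let $u\ge0$ be bounded on $[y,\infty)$. Suppose that, for some level $a$,
$$u\le\frac{\zeta\xi^2y}{288\,\delta^2}\ \text{ on }[y,ye^\delta],\qquad u(x)\le\big(\mathbb E_au(x')-\zeta y\big)^+\ \text{ for }x>ye^\delta .$$
Then $u=0$ on $[(1+\xi)y,\infty)$.

*Proof.* Define the non-increasing barrier
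$$\phi(x)=\frac{\zeta}{72y\delta^2}\Big(\big((1+\xi)y-x\big)^+\Big)^2 .$$
Then $u\le\phi$ on $[y,ye^\delta]$. We also have $\mathbb E_a\phi(x')\le\phi(x)+\zeta y/2$ for all $x$. For $x\le3y$ this follows from $x'\ge xL_a$, Taylor's theorem, $\mathbb EL_a=1$ and $|L_a-1|\le2\delta$. For $x>3y$ we have $\phi(x')=0$.

Suppose that $m=\sup_{x\ge y}(u-\phi)>0$. Every $x$ with $u(x)>\phi(x)$ exceeds $ye^\delta$, so $x'\ge y$ and
$$u(x)-\phi(x)\le\mathbb E_a(u-\phi)(x')-\zeta y/2\le m-\zeta y/2 .$$
This contradicts the definition of $m$. Hence $u\le\phi$. ∎

**Lemma 6.** For $\zeta>0$ and $\xi\in(0,1)$ there is $\zeta'>0$, depending only on $\zeta,\xi,A$, such that the following holds for all small $\delta$. Suppose that, for every $0<a<A$, we have $\Delta_a\ge\zeta y$ on $[y,\infty)$ and $f_a\le\zeta'y/\delta^2$ on $[y,2y]$. Then $U_1=N_1$ on $[(1+\xi)y,\infty)$.

*Proof.* Choose $\xi'>0$ with $(1+\xi')^{2A}\le1+\xi$, and let $e^\delta\le1+\xi'/2$. Put $y_A=y$ and $y_a=(1+\xi')e^\delta y_{a+1}$, so that $y_a\le(1+\xi)y$.

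We show by backward induction that $f_a=0$ on $[y_a,\infty)$. This holds for $a=A$. Assume it for $a+1$, and let $u=(f_a-\Delta_a)^+$, which is at most $f_a$ on $[y,\infty)$. By (5) and (8),
$$f_a(x)=q\,\mathbb E_au(x')\qquad(x\ge y_{a+1}e^\delta).$$
For $\zeta'$ small, Lemma 5 applies with parameters $\zeta/2$, $y_{a+1}$ and $\xi'$. So $u=0$ on $[(1+\xi')y_{a+1},\infty)$, and therefore $f_a=0$ on $[y_a,\infty)$. ∎

**Part (a).** Let $y=b/(1+\eta)$, so that $y/\delta^2\asymp1/\kappa$. By (6), for small $\varepsilon$ we have $\Delta_a\ge y/(2K)$ on $[y,\infty)$.

By hypothesis, Lemma 3 with $B=y$ permits every level $a\ge1$. Hence $\kappa U_a\ge1-O(\omega)$ on $[y,\infty)$. By (7), $\kappa f_a=O(\omega)$ on $[y,2y]$. Lemma 6 now gives
$$U_1=N_1\ge Q\ \text{ on }[sb,\infty),\qquad s=\frac{1+\eta/2}{1+\eta}<1 .$$

For $x<sb$, Lemma 3 with $B=b$ and (12) give
$$\kappa(U_1-Q)(x)\ge c_1\big(1-g(s)\big)-O(\omega)>0 .$$
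So (9) applies.

**Part (b).** Let $y=(1+\eta/4)/d_0\asymp1$. By (6), for small $\kappa$ we have $\Delta_0\ge\eta/8$ on $[y,\infty)$. Also $f^Q\le1/\kappa\le\varepsilon_1/\delta^2$. By (8) and Lemma 5 with $\xi=\eta/5$, $f^Q=0$ on $[(1+\eta/2)/d_0,\infty)$.

The best detect-then-intervene policy starts climbing at the first time $\sigma$ with $f^Q(x_\sigma)=0$. This time is finite with positive probability, since each observation with $L_0\ge1$ raises the odds by at least $\lambda$. The policy moves from level $a$ to level $a+1$ in slot $\sigma+a$, where
$$x_{\sigma+a}\le(1+\eta/2)/d_0+O(\delta+\kappa).$$
Insert one pause at that point. By (6), the remaining cost changes by
$$\Delta_a(x_{\sigma+a})\le(1-c_a)\big[(1-\eta)(1+\eta/2)-1\big]+O(\delta+\kappa)<0 .$$
Hence $C^*<C^Q$. ∎

### Proof of Lemma 2

Assumption 1 gives $\beta_0\ne\beta_a$. By the likelihood ratio order, $\log L_a$ is non-decreasing and $\beta_0$ stochastically dominates $\beta_a$. Thus
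$$I_0-I_a=D(\beta_0\|\beta_a)+\sum_z(\beta_0(z)-\beta_a(z))\log L_a(z)>0,$$
and so $\theta_0<\theta_a$.

Put $\bar s=c_a+(1-c_a)s\ge s$. Let $\chi(t)=t/(e^t-1)$, which decreases from $\chi(0)=1$ to $\chi(\infty)=0$. Since $d\log\theta_a/d\log r=(1-\theta_a)/(1+\theta_a)$, for every $s\in[0,1]$ we have
$$\frac{\partial\log R_a}{\partial\log r}=\chi\Big(\theta_0\log\frac1{\bar s}\Big)\frac{1-\theta_0}{1+\theta_0}-\chi\Big(\theta_a\log\frac1s\Big)\frac{1-\theta_a}{1+\theta_a}>0 .$$
The function $R_a$ is jointly continuous and $[0,1]$ is compact. Hence $\Psi_a$ is continuous and strictly increasing.

Concavity of $s^{\theta_0}$ gives $R_a\le1-c_a$. Also $R_a(1,r)\to1-c_a$ as $r\to\infty$.

As $r\downarrow0$, $R_a$ decreases to $(I_a/I_0)\log\bar s/\log s$, extended continuously to $[0,1]$. The convergence is uniform by Dini's theorem. Since $\log\bar s\ge(1-c_a)\log s$, the limit has maximum $(1-c_a)I_a/I_0$, attained at $s=1$. ∎

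### Proof of Theorem 3

Take $r=\kappa$ in the definition of $\theta_a$. The parameters $c_a,d_a,\theta_a$ range over a compact set, with $\theta_a$ bounded away from $0$ and $1$. Below, $o(1)$ means $O(\delta+\lambda/\delta^2)$, uniformly for $x$ bounded by a constant. Define the Lipschitz, non-decreasing functions
$$H_a(x)=\min_{0\le s\le1}\big[c_a+(1-c_a)s+d_ax(1-s^{\theta_a})\big].$$

**Step 1: waiting at one level.** Let $S_a(x;\sigma)$ be the cost of using level $a<A$ until time $\sigma$ and then jumping to level $A$. Let
$$\Lambda_t=\prod_{i\le t}L_a(z_i),\qquad s=\mathbb Eq^\sigma,\qquad \hat s=\mathbb E[q^\sigma\Lambda_\sigma].$$
We have $x_t\ge x\Lambda_t$. By (5),
$$\kappa\sum_tq^t\,\mathbb E(x_t-x\Lambda_t)=(1+x)\Big(\frac{\kappa}{1-\rho}-1\Big)=o(1).$$
Since $\Lambda_t$ is a martingale, it follows that
$$\kappa S_a(x;\sigma)=c_a+(1-c_a)s+d_ax(1-\hat s)+o(1).$$

Let $\gamma>1$ solve $q\,\mathbb EL_a^\gamma=1$. For bounded $\gamma$, comparing the second derivatives of $L^\gamma$ and $L\log L$ gives $\mathbb EL_a^\gamma=1+\gamma(\gamma-1)I_a(1+O(\delta))$. Hence the root is bounded and $1-1/\gamma=\theta_a+O(\delta)$.

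The process $q^t\Lambda_t^\gamma$ is a nonnegative martingale, so Hölder's inequality gives $\hat s\le s^{1-1/\gamma}$. Conversely, let $\sigma$ be the first time that $\Lambda_t\ge m$, where $m\ge1$. The stopped martingale is bounded, so $s\le m^{-\gamma}$ and $\hat s\ge(me^\delta)^{1-\gamma}$. Therefore
$$\inf_\sigma\kappa S_a(x;\sigma)=H_a(x)+o(1).$$

By (5) and (7), replacing the final jump by a climb changes the expected cost by $O(1)$. An initial climb from level $1$ to level $a$ costs $O(1)$ and moves the odds by $o(1)$. Consequently,
$$\kappa Q=H_0+o(1),\qquad \kappa U_1\le H_a+o(1)\ \ (0<a<A),\qquad \kappa U_1\ge H_1-o(1)\ \text{ if }A=2. \tag{14}$$

Put $\tilde b=1/(d_0\theta_0)$. For $x<\tilde b$, the minimum defining $H_0(x)$ is attained only at $s=(x/\tilde b)^{1/(1-\theta_0)}$, and $H_0(x)<1$.

**Step 2: part (a).** The hypothesis gives
$$H_1(x)\ge\min_{c_1\le\bar s\le1}\big[\bar s+(1+\eta)d_0x(1-\bar s^{\theta_0})\big]. \tag{15}$$

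Let $y=\tilde b/(1+\eta)$. Since $1-\bar s^{\theta_0}\ge\theta_0(1-\bar s)$, we have $H_1=1$ on $[y,\infty)$. By (7) and (14), $\kappa f_1=o(1)$ on $[y,2y]$. Moreover,
$$d_1y\ge\Psi_1(\kappa)/\theta_0\ge(1-c_1)/\theta_1,$$
so by (6) $\Delta_1$ is at least a positive constant on $[y,\infty)$. As $y/\delta^2\asymp1/\kappa$, Lemma 6 gives $U_1=N_1\ge Q$ on $[(1+\eta/2)y,\infty)$.

Now let $x\le(1+\eta/2)y<\tilde b$. The bracket in (15) strictly exceeds $H_0(x)$ in each case:

- If $x>0$ and $\bar s<1$, this follows from the factor $1+\eta$.
- If $x=0$, it follows from $\bar s\ge c_1>0=H_0(0)$.
- If $\bar s=1$, it follows from $H_0(x)<1$.

By compactness, the gap is at least a positive constant. So (14) gives $U_1>Q$ on this range, and (9) applies.

**Step 3: part (b).** By uniform continuity, we can choose $s$ bounded away from $1$ with $R_a(s,\kappa)\ge(1-\eta/2)\Psi_a(\kappa)$. Let $\bar s=c_a+(1-c_a)s$ and $x^\circ=\tilde b\,\bar s^{1-\theta_0}$. Then $\bar s$ attains the minimum in $H_0(x^\circ)$, so
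$$\begin{aligned}H_0(x^\circ)-H_a(x^\circ)&\ge x^\circ\big[d_0(1-\bar s^{\theta_0})-d_a(1-s^{\theta_a})\big]\\&\ge\tfrac\eta2\,x^\circ d_0\,\Psi_a(\kappa)\,(1-s^{\theta_a}).\end{aligned}$$
This difference and $1-H_0(x^\circ)$ are both at least a positive constant.

By (7) and (14), $Q<N_1$ on $[0,x^\circ]$. The best detect-then-intervene policy therefore idles until the odds reach $x^\circ$, which happens with positive probability. At that time the odds are $x^\circ+o(1)$, where (14) gives $U_1<Q$. Switching there to the policy that attains $U_1$ strictly lowers the cost. ∎

### Proof of Corollary 2

By Lemma 2 and the two chord conditions, $r^*$ exists and is unique. It suffices to consider subsequences along which $c_1$, $d_a$, $I_a/\delta^2$ and $\kappa/\delta^2\in[0,\infty]$ all converge.

The margins force $\lim I_1/I_0<1$. So the proof of Lemma 2 applies to the limit of the functions $t\mapsto\Psi_1(t\delta^2)$. This limit is strictly increasing, and $r^*/\delta^2$ has a positive finite limit.

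If $\kappa/\delta^2\to0$, then eventually $1-\rho<(1-\eta')r^*$, and Theorem 2(a) applies. If $\kappa/\delta^2\to\infty$, then eventually $1-\rho>(1+\eta')r^*$, and Theorem 2(b) applies.

Otherwise $\kappa\sim1-\rho$. Strict monotonicity of the limit turns each condition on $1-\rho$ into the corresponding condition of Theorem 3, with a fixed positive margin. That theorem, with $K$ enlarged if necessary, completes the proof. ∎
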